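# Score-Based Recovery of the Latent Confounders of a Discrete Causal Bayesian Network, Bows Included

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent confounders add spurious arcs to the DAG that maximizes the BIC score. Gonzales and Valizadeh proved that a confounder whose two children have observed parents creates a triangle in this DAG. Their theorem has no converse, and their algorithm must ignore any confounder whose children are joined by an arc (a bow). We prove that BIC, with an explicit dimension and maximized over DAGs that contain the confounders as nodes, recovers the generating graph up to Markov equivalence. Every confounder is found, with its children and its number of states. Confounders may overlap and may form bows. We assume generic parameters, observed domains that are large compared with the latent ones, and enough instrument configurations for each bow. For a Boolean confounder, the last bound cannot be lowered. Given the graph, all causal effects are then identified, including those across bows.

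## 1 Introduction

A causal Bayesian network describes how each variable of a system depends on its direct causes. When every common cause is measured, its directed acyclic graph (DAG) can be learnt from observations, up to Markov equivalence, by maximizing a score such as BIC. When some common causes are latent, the maximizer compensates with arcs that have no causal meaning.

The usual response is to change the target. Constraint-based and hybrid algorithms return a partial ancestral graph, which summarizes all the networks sharing the observed conditional independences [15, 16, 18]. In general, such a graph does not tell which pairs of variables are confounded.

Gonzales and Valizadeh [9] proposed to recover the confounders themselves from scores. Their main theorem concerns a confounder whose two children $A$ and $B$ both have observed parents. Asymptotically, a BIC-optimal DAG then joins $A$ and $B$, say by $A\to B$, and contains a triangle $(A,B,C)$ for every observed parent $C$ of $A$. A triangle need not come from a confounder, and the resulting algorithm is approximate. It also sets aside two kinds of confounders that independences cannot reveal: those that are the only parent of one of their children, and those whose children are joined by an arc. The second kind is the classical situation of a confounded treatment and outcome.

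In this paper, we replace this one-way statement by an exact recovery theorem that covers both kinds. We score DAGs in which confounders are explicit nodes, and we show that the maximizers are exactly the graphs equivalent to the true one. This requires generic parameters and two conditions on domain sizes, which [9] does not assume. We show that neither condition can be omitted.

Section 2 presents the models and earlier work. Section 3 states the results and the algorithm. Section 4 works out an example and examines the assumptions, and Section 5 concludes. All proofs are in Appendix A.

## 2 Semi-Markovian Models and Structure Learning

Let $V$ be the set of observed variables. Variable $v$ has a domain $\Omega_v$ of size $d_v\ge2$, and $\Omega_S=\prod_{v\in S}\Omega_v$. As in [9], confounders have no parent and two children.

**Definition 1.** A *semi-Markovian DAG* $\mathcal G$ consists of a DAG $\mathcal G_O$ over $V$, a set $\Lambda$ of pairs of nodes and, for each $e=\{u,v\}\in\Lambda$, a parentless latent node $L_e$ with $r_e\ge2$ states and children $u$ and $v$.

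We write $\mathrm{Pa}(v)$ for the observed parents of $v$ and $F_v=\{v\}\cup \mathrm{Pa}(v)$ for its *family*. We put $\rho_v=\prod_{e\ni v}r_e$ and call $v$ *confounded* if $\rho_v>1$. A *district* is a connected component of $(V,\Lambda)$. A *bow* is an arc $u\to v$ with $\{u,v\}\in\Lambda$. Its *instruments* are the nodes of $\mathrm{Pa}(u)\setminus\mathrm{Pa}(v)$. They may themselves be confounded and may have other children.

**Definition 2.** Two semi-Markovian DAGs are *equivalent* if they have the same confounders with the same sizes, their observed parts have the same skeleton and v-structures, and each confounded node has the same parents in both.

Equivalent graphs are Markov equivalent as DAGs over all their nodes [21]. They therefore have the same *model* $\mathcal M(\mathcal G)$, the set of marginals over $V$ obtained as the conditional probability tables (CPTs) vary. The *variety* $\mathcal V(\mathcal G)$ is the complex Zariski closure of $\mathcal M(\mathcal G)$. A property is *generic* if it holds outside a proper algebraic subset.

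Searches over ancestral graphs [2, 10, 15, 16] exploit only conditional independences. Nested Markov models [17] add the other equality constraints that hold when latent domains are unrestricted [6]. Neither approach distinguishes a bow $u\to v$ whose endpoints have no other confounder from arcs joining its instruments to $v$.

Small latent domains also impose rank constraints. These have been used to witness direct effects [23], to learn a DAG under one global confounder [11], and to learn latent structures in which each latent variable has three pure children [4]. Allman et al. [1] study parameter identification in given graphs. For linear models, graphs without bows have identifiable parameters [3] and, under non-Gaussian noise, identifiable structure [22]. We know of no published result that recovers a discrete semi-Markovian DAG having both bows and overlapping confounders.

## 3 A Score-Based Algorithm that Recovers All the Confounders

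The dataset consists of $N$ independent records drawn from the observed marginal $P$ of a network with graph $\mathcal G^*$. The idea can be seen on two graphs that have the same observable independences [9, Proposition 3]:

$$\text{(a)}\quad C\to A\to B\leftarrow D,\ \ A\leftarrow L\to B;\qquad\quad \text{(b)}\quad C\to A\to B\leftarrow D,\ \ C\to B.$$

In (a), once $A$ and $D$ are fixed, the table of $(C,B)$ has rank at most the number of states of $L$. A DAG over the observed variables cannot express this, so the ordinary BIC search returns a triangle such as the one in (b). A score that charges (a) its true number of parameters can prefer it.

We first locate the tables in which such constraints appear. The next statement is elementary and is close to the district factorization of [20].

**Proposition 1.** *Let $\mathcal G^*$ be a perfect map, and let $\mathcal H$ be a DAG over $V$ that is an I-map of $P$. Let $K\subseteq V$ induce a connected subgraph of $(V,\Lambda)$, and let $K\subseteq F\subseteq\bigcup_{v\in K}F_v$. In any topological order of $\mathcal H$, the last node of $F$ has all the other nodes of $F$ as parents.*

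Taking $F=\{A,B\}$, $\{A,C\}$ and $\{A,B,C\}$ gives the triangle theorem of [9]. For a converse, we need the following conditions.

**Definition 3.** A semi-Markovian DAG is *admissible* if:

* **(A1)** every $p\in V$ satisfies $\displaystyle d_p>\prod_{w:\,p\in F_w}\ \prod_{e\ni w}(r_e+1)$;
* **(A2)** every bow $u\to v$, with instrument set $I$, satisfies $|\Omega_I|\ge\rho_u d_u$.

Condition (A1) constrains only confounded variables and their parents. When all the $d_p$ are equal and (A1) holds, (A2) says that each bow has at least two instruments. It plays the role of the completeness condition in instrumental variable analysis [14].

Call $W\subseteq V\setminus\{u,v\}$ a *rank separator* of $u$ and $v$ if, for some value of $x_W$, the matrix $P(x_u,x_v,x_W)$ has rank less than $\min(d_u,d_v)$. This adapts the rank tests of [11, 23].

**Proposition 2.** *Let $\mathcal G$ satisfy (A1), and let $P\in\mathcal V(\mathcal G)$ be generic. Two nodes are non-adjacent in $\mathcal G_O$ if and only if they have a rank separator. An unshielded triple $u-s-v$ is a v-structure if and only if no rank separator of $u$ and $v$ contains $s$.*

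This tells which sides of a learnt triangle are true arcs. It does not place the confounders, since a low-rank dependence can travel along a chain of them. To place them we use a score. Define

$$\dim(\mathcal G)=\sum_{v\in V}(d_v-1)\,\rho_v\,|\Omega_{\mathrm{Pa}(v)}|\;-\sum_{e=\{u,v\}\in\Lambda}(r_e-1)^2\,|\Omega_{\mathrm{Pa}(u)\cap\mathrm{Pa}(v)}|.\tag{1}$$

**Proposition 3.** *If $\mathcal G$ is admissible, then $\mathcal V(\mathcal G)$ has dimension $\dim(\mathcal G)$. Moreover, for almost all CPTs, any other network with graph $\mathcal G$ and the same observed distribution has the same interventional distributions over $V$.*

Thus (1) is the effective dimension of Geiger, Heckerman and Meek [8], in closed form. The second assertion contrasts with the case of unrestricted latent domains, where the effect of the tail of a bow on the other variables is never identifiable [20].

**Proposition 4.** *Two admissible graphs have the same variety if and only if they are equivalent.*

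Let $N_x$ be the number of records equal to $x$, and set

$$\mathrm{Score}(\mathcal G)=\max_{Q\in\mathcal M(\mathcal G)}\sum_xN_x\log Q(x)-\tfrac12\dim(\mathcal G)\log N.\tag{2}$$

Without confounders, this is the ordinary BIC score. Our main result is the following.

**Theorem 1.** *Let $\mathcal G^*$ be admissible. For Lebesgue-almost all CPTs, with probability one, for all large $N$, the admissible graphs maximizing (2) are exactly those equivalent to $\mathcal G^*$. In particular, each maximizer contains every true confounder, with its children and its number of states, and contains no other confounder.*

Proposition 1 lets the ordinary search restrict the candidates.

> **Algorithm 1: Learning with confounders and bows.**
>
> 1. Compute a DAG $\mathcal H$ over $V$ maximizing the ordinary BIC score.
> 2. Keep the admissible graphs in which every district, together with its parents, lies inside a family of $\mathcal H$.
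> 3. Return the equivalence class of one of them that maximizes (2).

**Corollary 1.** *Under the hypotheses of Theorem 1, Algorithm 1 almost surely returns the class of $\mathcal G^*$ for all large $N$.*

Score (2) is a sum over districts, so each of its terms needs only the contingency table of one family of $\mathcal H$. We claim no polynomial bound for the maximizations.

## 4 An Example and the Role of the Assumptions

Take Graph (a) with a Boolean $L$ and $(d_C,d_A,d_B,d_D)=(20,10,4,4)$. It is admissible, and (1) gives dimension $19+360+240+3-1=621$. Graph (b) has dimension $2602$. By Theorem 1, (a) is eventually the only maximizer, whereas the rules of [9] are designed to select (b).

Likewise, the graph $A\leftarrow L\to B$ with a Boolean $L$ is recovered as soon as $d_A,d_B\ge4$, although it creates no triangle.

The next proposition shows what happens outside the admissible class.

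**Proposition 5.**

1. *If $L$ has at least $d_A$ states, then $A\leftarrow L\to B$ and $A\to B$ have the same model.*
2. *Let $L$ be Boolean and $d_C<2d_A$. Then the graph $C\to A\to B$ with $A\leftarrow L\to B$ has the same variety as the graph $C\leftarrow A\to B$ with $C\leftarrow L\to B$.*

So (A1) cannot be omitted, although we have not optimized it. For a Boolean confounder, Proposition 4 fails if the bound in (A2) is lowered by one: the confounder can then slide from the tail of the bow to its instrument.

## 5 Conclusion and Perspectives

For admissible networks with generic parameters, a DAG score determines the whole latent structure, including confounders that no conditional independence reveals. Our results are asymptotic, and we report no experiments.

Three questions remain. One is to extend the theorem to smaller observed domains, in particular to binary treatments. Another is to allow confounders with more than two children, since the usual reduction to pairs does not preserve rank constraints. The third is to replace Step 3 of Algorithm 1 by a provably correct greedy search.

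# Supplementary Material

## A Proofs

We use three standard facts: a polynomial matrix attains its largest rank generically, the image of a polynomial map contains a dense open subset of its closure, and the dimension of that image is the dimension of the source minus that of a generic fibre.

### A.1 Families and rank separators

**Proof of Proposition 1.** Let $t$ be the last node of $F$, let $s\in F\setminus\{t\}$, and let $Z$ consist of the predecessors of $t$ other than $s$. Put $s'=s$ if $s\in K$, and otherwise let $s'$ be a child of $s$ in $K$. Define $t'$ likewise.

Take a simple trail of $\mathcal G^*$ from $s'$ to $t'$ that alternates between nodes of $K$ and confounders. Extend it by $s\to s'$ and $t'\leftarrow t$ where needed. Its inner nodes are latent non-colliders, and colliders in $K\setminus\{s,t\}\subseteq Z$. So $s$ and $t$ are dependent given $Z$. If $s$ were not a parent of $t$ in $\mathcal H$, then $Z$ would $d$-separate them in $\mathcal H$, a contradiction. ∎

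**Proof of Proposition 2.** Suppose that $u$ and $v$ are adjacent or have a common child in $W$. Then one CPT involves both $x_u$ and $x_v$. Let it ignore its other parents, and make all other CPTs uniform. Up to scaling of rows or columns, $P(x_u,x_v,x_W)$ is then an arbitrary positive matrix. So its generic rank is full.

Now let $u$ and $v$ be non-adjacent, with $u$ before $v$ in a topological order. Let $W$ consist of the other predecessors of $v$. Sum out the successors of $v$ and fix $x_W$.

The variable $x_v$ occurs only in the CPT of $v$, which does not involve $x_u$. So the rank is at most $\rho_v<d_v$. The variable $x_u$ occurs only in the CPTs of nodes $w$ with $u\in F_w$, which do not involve $x_v$. So the rank is also at most $\prod_{w:u\in F_w}\rho_w<d_u$. Hence $W$ is a rank separator.

Finally, if $u-s-v$ is not a v-structure, then $s$ is a parent of $u$ or $v$ and belongs to this $W$. ∎

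### A.2 Coordinates

For each $e$, choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of the real functions of $L_e$, with respect to the distribution of $L_e$. Expand every CPT in products of these functions, padding with zeros if some latent states have probability zero. The coefficients form arrays $\theta_v(x_v\mid x_{\mathrm{Pa}(v)};\alpha_v)$, where $\alpha_v=(\alpha_e)_{e\ni v}$ and $0\le\alpha_e<r_e$. They satisfy

$$\sum_{x_v}\theta_v(x_v\mid x_{\mathrm{Pa}(v)};\alpha_v)=\mathbf 1[\alpha_v=0].\tag{3}$$

By orthonormality, the observed distribution is the *contraction*

$$\Phi(\theta)(x)=\sum_\alpha\prod_v\theta_v(x_v\mid x_{\mathrm{Pa}(v)};\alpha_v).$$

Let $\Theta$ be the complex affine space defined by (3). For fixed positive latent distributions, the positive CPTs fill an open set of real points of $\Theta$. Hence $\mathcal V(\mathcal G)$ is the closure of $\Phi(\Theta)$ and is irreducible, and generic properties of $\theta$ hold for almost all CPTs.

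As for tensor networks [13], there is a gauge freedom. A *gauge* assigns a matrix $g\in GL_{r_e-1}$ to each $e=\{u,v\}$ and each value of $x_{\mathrm{Pa}(u)\cap\mathrm{Pa}(v)}$. It acts on the nonzero values of the index $\alpha_e$, by $g$ in $\theta_u$ and by $g^{-\top}$ in $\theta_v$. It preserves (3) and $\Phi$. It also preserves interventional distributions, since intervening on $t$ replaces $\theta_t$ by a point mass times $\mathbf 1[\alpha_t=0]$.

Let $v$ be a sink of $\mathcal G_O$, with $Z=\mathrm{Pa}(v)$. Write $\theta_u^j$ for the part of $\theta_u$ in which $\alpha_{\{u,v\}}=j$, with $\theta_u^0=\theta_u$ if $\{u,v\}\notin\Lambda$. Then

$$\Phi(\theta)(x)=\sum_\beta\theta_v(x_v\mid x_Z;\beta)\,T_\beta(x_{V\setminus\{v\}}),\tag{4}$$

where $T_\beta$ is the contraction of the arrays $\theta_u^{\beta_u}$, $u\ne v$.

Let $\mathcal G-v$ denote $\mathcal G$ without $v$ and its confounders. Summing (4) over $x_v$ leaves $T_0$, the contraction of the parameter $\theta^0$ of $\mathcal G-v$. The map $\theta\mapsto\theta^0$ is onto, so $\mathcal V(\mathcal G-v)$ is the closure of the set of marginals of $\mathcal V(\mathcal G)$. Deleting a sink preserves admissibility.

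### A.3 A reference parameter

Call $\mathcal G$ *separated* if it satisfies (A1) and, for each $\{u,v\}\in\Lambda$, neither of $F_u$ and $F_v$ contains the other. Admissible graphs are separated, since $F_u\subseteq F_v$ would make $u\to v$ a bow without instruments.

For a separated graph, we build one parameter at which everything can be computed. It uses additive secret sharing. Related parity constructions appear in [7].

For $r=r_e$, let $y_1,\dots,y_r\in\mathbb R^{r-1}$ be the vertices of a simplex centred at $0$, of norm less than $1$. Let $y_0=0$, and put $f_e(s)=(1,y_s)$ for $s\in\mathbb Z_{r+1}$. These vectors span $\mathbb C^r$, have mean $f_e(0)$, and have positive inner products.

Call a function $g$ on $\mathbb Z_{r+1}$ *linear* if $g(s)=c\cdot f_e(s)$ for some $c$. This holds exactly when $g(0)$ equals the mean of $g$. We need two consequences.

* **(F1)** If each coordinate of $g(s)f_e(s)$ is linear, then $g$ is constant. Indeed, $\sum_{s=1}^r(g(s)-g(0))f_e(s)=0$, and these $r$ vectors are independent.
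* **(F2)** If every translate of $g$ is linear, then $g$ is constant, since each of its values equals its mean.

Give each variable $p$ one *share* in $\mathbb Z_{r_e+1}$ for every pair $(e,w)$ with $w\in e$ and $p\in F_w$. By (A1), we can map $\Omega_p$ onto the set of all combinations of its shares. Choose a positive distribution $\mu_p$ on $\Omega_p$ under which these shares are independent and uniform.

The *end* $\varepsilon_{e,w}(x)$ is the sum of the $(e,w)$-shares of the variables in $F_w$. To *change an end at* $p\in F_w$ means to replace $x_p$ by a state that differs in that share and in no other share. Define

$$\theta_w^\circ(x_w\mid x_{\mathrm{Pa}(w)};\alpha_w)=\mu_w(x_w)\prod_{e\ni w}f_e(\varepsilon_{e,w})_{\alpha_e}.$$

This satisfies (3), and

$$P^\circ=\Phi(\theta^\circ)=\prod_p\mu_p\ \prod_{e=\{w,w'\}}f_e(\varepsilon_{e,w})\cdot f_e(\varepsilon_{e,w'}).\tag{5}$$

A *top* of a set in a DAG is an element that has all the other elements as parents. Having a top is invariant under Markov equivalence [19]. We recall the argument.

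**Lemma 1.** *Let $\mathcal G_O$ and $\mathcal G'_O$ be Markov equivalent. If $S$ has a top $t$ in $\mathcal G_O$, then the last element $t'$ of $S$ in a topological order of $\mathcal G'_O$ is a top in $\mathcal G'_O$.*

*Proof.* It suffices to show that every other $p\in S$ is adjacent to $t'$. This is clear if $t\in\{p,t'\}$. Otherwise, non-adjacency would make $p\to t\leftarrow t'$ a v-structure of both graphs, although $t$ precedes $t'$. ∎

Fix a topological order of $\mathcal G'_O$, and let primes refer to $\mathcal G'$. Take the marginal of a table $P$ on a node $t$ and its predecessors, and fix $x_{\mathrm{Pa}'(t)}=z$. Let $M_{t,z}(P)$ be the resulting matrix, with rows indexed by $x_t$. Put $\omega(\mathcal G)=\prod_e r_e$.

**Lemma 2.** *Let $\mathcal G$ be separated, with $\mathcal G_O$ Markov equivalent to $\mathcal G'_O$. Let $\Lambda_t$ consist of the pairs $\{w,w'\}\in\Lambda$ for which $t$ is the last node of $F_w\cup F_{w'}$.*

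1. *For each pair in $\Lambda_t$, exactly one of the two families contains $t$.*
2. *$M_{t,z}(P^\circ)$ has rank $\prod_{e\in\Lambda_t}r_e$.*
3. *If $\mathcal V(\mathcal G)\subseteq\mathcal V(\mathcal G')$, then $\omega(\mathcal G)\le\omega(\mathcal G')$.*

*Proof.* Let $\{w,w'\}\in\Lambda_t$ with $t\in F_w$. By Lemma 1, $F_w\subseteq F'_t$. If also $F_{w'}\subseteq F'_t$, then $F_w\cup F_{w'}$ has a top in $\mathcal G'_O$, hence in $\mathcal G_O$. That top must be $w$ or $w'$, so the two families are nested, which is excluded. Thus $F_{w'}\not\subseteq F'_t$, and Lemma 1 gives $t\notin F_{w'}$.

Sum (5) over the successors of $t$. The ends that have a share there are independent and uniform, so their factors average to $1$. Up to nonzero row and column factors, $M_{t,z}(P^\circ)$ is therefore
$$\prod_{e\in\Lambda_t}f_e(\varepsilon_{e,w})\cdot f_e(\varepsilon_{e,w'}).$$
The ends $\varepsilon_{e,w}$ depend only on the row and take all combinations of values. The same holds for the ends $\varepsilon_{e,w'}$ and the columns. This gives the rank.

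On $\mathcal V(\mathcal G')$, Equation (4) bounds the rank of $M_{t,z}$ by the product of the sizes of the confounders joining $t$ to its predecessors. Multiplying over $t$ proves the last assertion. ∎

### A.4 The confounders of a sink

Let $\mathcal G$ be admissible, let $v$ be a sink placed last, and let $Z=\mathrm{Pa}(v)$. By Lemma 2 with $\mathcal G'=\mathcal G$, all the matrices $M_{v,z}$ have rank $\rho_v$ at $\theta^\circ$, hence generically. In this subsection we consider only parameters with these ranks.

By (4), the $T_\beta$ are then independent on every slice $x_Z=z$, and the space

$$\mathcal E=\Big\{\sum_\beta c_\beta(x_Z)\,T_\beta\Big\}$$

is the direct sum of the row spaces of the $M_{v,z}$. In particular, $\mathcal E$ depends only on $\Phi(\theta)$.

We now index arrays by families, so as to compare graphs with different orientations. Let $U$ be the set of nodes confounded in $\mathcal G-v$. Let $\pi=\prod_{w\notin U\cup\{v\}}\theta_w^0$, assumed nowhere zero. To each $S\subseteq V\setminus\{v\}$, attach a number $r_S$ and arrays $\eta_S^j(x_S)$, $0\le j<r_S$, as follows.

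* If $S=F_u$, let $r_S=r_{\{u,v\}}$, read as $1$ if $\{u,v\}\notin\Lambda$. Put $\eta_S^j=\theta_u^j$ if $u\in U$, and $\eta_S^j=\theta_u^j/\theta_u^0$ otherwise.
* If $S$ is not a family, let $r_S=1$ and $\eta_S^0=1$.

For arrays $\xi=(\xi_S)$ of these shapes, let $\langle\xi\rangle$ be $\pi$ times their contraction. Thus $T_\beta=\langle(\eta_S^{\beta_S})_S\rangle$. Define

$$\mathcal B_S=\Big\{\sum_j h_j(x_{S\cap Z})\,\eta_S^j\Big\}.$$

By the independence of the $T_\beta$, this space has dimension $r_S|\Omega_{S\cap Z}|$.

Let $\mathcal K_S$ be the space of arrays $\psi$, of the shape of $\eta_S^0$, such that $\langle\xi\rangle\in\mathcal E$ whenever $\xi_S=\psi$, $\xi_R\in\mathcal B_R$ for $R\subsetneq S$, and $\xi_R=\eta_R^0$ for all other $R$. Clearly $\mathcal B_S\subseteq\mathcal K_S$.

**Lemma 3.** *For generic $\theta$ and every $S\not\subseteq Z$, we have $\mathcal K_S=\mathcal B_S$.*

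*Proof.* It suffices to impose the conditions defining $\mathcal K_S$ for $\xi_R$ among the $\eta_R^j$. So $\mathcal K_S$ is isomorphic to the solution space of a linear system in $\psi$ and the coefficients $c_\beta$, with entries regular in $\theta$. Its dimension is generically minimal, so it is enough to prove the equality at $\theta^\circ$.

For $R=F_y$ with $\{y,v\}\in\Lambda$, let $t_R=\varepsilon_{\{y,v\},y}$. We drop the subscript of $f$. At $\theta^\circ$, we have $\eta_R^j=\eta_R^0f(t_R)_j$, and $T_0$ is nowhere zero. Hence $\mathcal E/T_0$ consists of the functions of $(x_Z,t)$ that are linear in each $t_R$. Since $R\not\subseteq Z$, every value of $t$ occurs for each value of $x_Z$.

Let $\psi\in\mathcal K_S$. Put $h=\langle\xi\rangle/T_0$, where $\xi_S=\psi$ and $\xi_R=\eta_R^0$ for $R\ne S$. Then $h=\tilde h(x_Z,t)$, with $\tilde h$ linear in each $t_R$.

*Step 1: $h$ depends only on $x_S$, and $\psi=h\eta_S^0$.* This is immediate unless $S=F_u$ with $u\in U$. In that case, for each confounder $e=\{u,w\}$ of $\mathcal G-v$, write $a_e=\varepsilon_{e,u}$ and $b_e=\varepsilon_{e,w}$. Then

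$$h\;\mu_u\prod_e f(a_e)\cdot f(b_e)=\psi(x_S)\cdot\bigotimes_e f(b_e),\tag{6}$$

so $h$ is a function of $(x_S,b)$.

Fix $e$. We can change $b_e$ at a variable of $F_w\setminus S$, and $a_e$ at a variable of $S\setminus Z$. The second change leaves $h=\tilde h(x_Z,t)$ unchanged. By (6), for every value of $a_e$, the function $h\,f(a_e)\cdot f(b_e)$ is linear in $b_e$. The vectors $f(a_e)$ span, so (F1) shows that $h$ does not depend on $b_e$.

Every value of $b$ occurs for each value of $x_S$. Thus $h=h(x_S)$, and (6) gives $\psi=h\eta_S^0$.

*Step 2: $\tilde h$ does not depend on $t_R$ for $R\ne S$.* If $R\subsetneq S$, the definition of $\mathcal K_S$ makes each coordinate of $\tilde h\,f(t_R)$ linear in $t_R$, and (F1) applies.

Otherwise choose $p\in R\setminus S$. By Step 1, changing $t_R$ at $p$ leaves $h$ unchanged. If $p\notin Z$, this proves the claim.

If $p\in Z$, choose $p'\in R\setminus Z$. Let $g(s)$ be the value of $h$ after adding $s$ to $t_R$ at $p'$. Adding $\delta$ at $p$ leaves $g$ unchanged, and shows that $g(s)$ is a linear function of $t_R+s+\delta$. So every translate of $g$ is linear, and (F2) applies.

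*Step 3.* We now have $h=\sum_jh_j(x_Z)f(t_S)_j$, where $f(t_S)$ is read as $1$ if $r_S=1$. Both $h$ and $t_S$ depend only on $x_S$. Fixing $x_{Z\setminus S}$ arbitrarily, we may take $h_j$ to depend only on $x_{S\cap Z}$. Hence $\psi=h\eta^0_S\in\mathcal B_S$. ∎

**Lemma 4.** *Let $\mathcal G$ and $\mathcal G'$ be admissible, with a common sink $v$ having the same parents, and with $\mathcal G-v$ equivalent to $\mathcal G'-v$. Suppose that $\theta$ and $\theta'$ give the same table, the same $\pi$ and the same arrays $\eta_S^0$. Assume that $\theta$ is generic, and that either $\theta'$ is generic or $\mathcal G'=\mathcal G$. Then $r_S=r'_S$ and $\mathcal B_S=\mathcal B'_S$ for all $S$.*

*Proof.* If $S\subseteq Z$, then $r_S=r'_S=1$ because the graphs are separated, and the claim is clear.

For other $S$, use induction on $|S|$. The space $\mathcal K_S$ is determined by $\mathcal E$, $\pi$, the arrays $\eta^0_R$, and the spaces $\mathcal B_R$ with $R\subsetneq S$. So $\mathcal K'_S=\mathcal K_S$, and Lemma 3 gives $\mathcal B'_S\subseteq\mathcal B_S$. Equality follows by symmetry if $\theta'$ is generic, and by comparing dimensions if $\mathcal G'=\mathcal G$. The dimensions also give $r_S=r'_S$. ∎

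**Proof of Proposition 3.** We prove the following by induction on $|V|$:

$(*)$ *If $\theta$ is generic and $\Phi(\theta')=\Phi(\theta)$, then exactly one gauge maps $\theta'$ to $\theta$.*

This is trivial for one node. Let $v$ be a sink. By induction, the matrices for the confounders of $\mathcal G-v$ are uniquely determined. After applying them, we have $\theta'^0=\theta^0$. Let $\{u,v\}\in\Lambda$ have size $r$. By Lemma 4,

$$\theta_u'^k=\sum_j h_{kj}(x_{F_u\cap Z})\,\theta_u^j\qquad(1\le k<r).$$

Set the other indices to zero and sum over $x_u$. The left side vanishes by (3). If $u\notin Z$, this gives $h_{k0}=0$.

If $u\in Z$, fix the common parents of $u$ and $v$, and let $I$ be the instrument set of the bow. We obtain a linear relation among the $rd_u$ vectors $\theta_u^j(x_u\mid\cdot\,;0)\in\mathbb C^{\Omega_I}$, indexed by $(j,x_u)$. Those in which $x_u$ is not the last state are unconstrained. By (A2), they are generically independent together with the all-ones vector. So the only relations are combinations of the identities $\sum_{x_u}\theta_u^j=0$, $j\ge1$. Hence $h_{k0}=0$, and $h_{kj}$ does not depend on $x_u$.

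In both cases, $(h_{kj})_{k,j\ge1}$ depends only on the common parents. It is unique and invertible, because $\mathcal B_{F_u}=\mathcal B'_{F_u}$ has dimension $r|\Omega_{F_u\cap Z}|$. After applying the inverse matrices, all the $T_\beta$ agree. Equation (4) then gives $\theta'_v=\theta_v$, which proves $(*)$.

Generic fibres of $\Phi$ therefore have the dimension of the gauge group. This is the second sum in (1), and the first sum is $\dim\Theta$. The assertion on interventions follows from their gauge invariance. ∎

### A.5 Graphs with the same variety

**Lemma 5.** *Let $\mathcal G$ and $\mathcal G'$ be admissible with the same variety, and let $v$ be a sink of $\mathcal G'_O$. Then $v$ is a sink of some graph equivalent to $\mathcal G$.*

*Proof.* By Proposition 2, the observed parts are Markov equivalent. Order $\mathcal G'_O$ with $v$ last, and let $W$ consist of $v$ and its children in $\mathcal G$.

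By Lemma 1, $F_w\subseteq F'_v$ for all $w\in W$, and $F'_v$ has a top $c$ in $\mathcal G_O$. If $c=v$, we are done. Otherwise $c\in W$, and $c$ lies in no family $F_w$ with $w\in W\setminus\{c\}$. Put

$$a=\prod_{w\in W\setminus\{c\}}\rho_w,\qquad b=\rho_c,\qquad d=d_v.$$

For a generic point $P$ of the variety, let $C_z\subseteq\mathbb C^d$ be the column space of $M_{v,z}(P)$. View the arrays of $W$ as functions of $x_v$, with $z$ fixed. Let $A_z$ be the span of the products $\prod_{w\in W\setminus\{c\}}\theta_w(\cdot\,;\alpha_w)$, and let $B_z$ be the span of the $\theta_c(\cdot\,;\alpha_c)$.

The space $C_z$ lies in the span $A_zB_z$ of coordinatewise products. By Lemma 2, its dimension is at least $ab$. Thus $C_z=A_zB_z$, and the three spaces have dimensions $ab$, $a$ and $b$.

In $\mathcal G'$, the space $C_z$ is spanned by the vectors $\theta'_v(\cdot\mid z;\beta)$. Any subspace not contained in the zero-sum hyperplane has a basis satisfying (3). Hence $\rho'_v=ab$, and $(C_z)_z$ is a generic tuple of $ab$-dimensional subspaces.

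*Step 1: $a=1$.* Let $z$ and $z'$ differ only in $x_c$, so that $A_z=A_{z'}$. After moving a coordinatewise factor from $B_z$ and $B_{z'}$ to $A_z$, we may assume that $B_z$ contains the all-ones vector. So the pair $(C_z,C_{z'})$ ranges over a set of dimension at most $a(d-a)+(2b-1)(d-b)$.

All pairs of subspaces form a variety of dimension $2ab(d-ab)$. This exceeds the previous bound by

$$(a-1)(2b-1)\,d-(a^2-1)(2b^2-1)-(b-1).$$

Suppose that $a\ge2$. By (A1), $d>a+1$ if $b=1$, and $d>(a+1)(b+1)$ if $b\ge2$. In both cases the excess is positive, a contradiction.

*Step 2: no bow out of $c$ has $v$ as its only instrument.* Otherwise $b\ge2$, and $d\ge bd_c$ by (A2). The $d_c$ generic spaces $C_z$ obtained by varying $x_c$ alone would then be linearly independent. But for $\alpha_c\ne0$, Equation (3) gives nonzero vectors, one in each of these spaces, whose sum is zero.

*Step 3: $b=1$.* By Step 1, $v$ is unconfounded in $\mathcal G$, and $c$ is the only possibly confounded node whose family contains $v$. By Step 2, the graph $\mathcal G-v$ is therefore separated. Letting the children of $v$ ignore $x_v$ and summing it out shows that $\mathcal V(\mathcal G-v)\subseteq\mathcal V(\mathcal G'-v)$. The observed parts of these two graphs are Markov equivalent. Applying Lemma 2 twice gives

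$$\omega(\mathcal G)=\omega(\mathcal G-v)\le\omega(\mathcal G'-v)=\omega(\mathcal G')/b\le\omega(\mathcal G)/b,$$

so $b=1$.

Thus no node of $W$ is confounded. Let $c_1$ be the first child of $v$ in a topological order of $\mathcal G_O$. Since $F_{c_1}\subseteq F'_v$, its other parents are neighbours of $v$, hence parents of $v$. Conversely, each $p\in\mathrm{Pa}(v)$ is adjacent to $c_1$, since otherwise $p\to v\leftarrow c_1$ would be a v-structure of $\mathcal G'_O$ only.

So $\mathrm{Pa}(c_1)=F_v$, that is, the arc $v\to c_1$ is covered. Reversing it gives an equivalent graph in which $v$ has fewer children. Repeat until none is left. ∎

**Proof of Proposition 4.** Equivalent graphs have the same model. For the converse, use induction on $|V|$, the case of one node being trivial.

By Proposition 2 and Lemma 5, we may assume that $\mathcal G$ and $\mathcal G'$ have Markov equivalent observed parts and a common sink $v$, with parent set $Z$. Then $\mathcal G-v$ and $\mathcal G'-v$ have the same variety, so they are equivalent. Take a generic point $P=\Phi(\theta)=\Phi'(\theta')$ of the common variety, with both parameters generic.

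By [5], two Markov equivalent DAGs are connected by covered reversals, each of an arc on which they differ. For $\mathcal G-v$ and $\mathcal G'-v$, such arcs join nodes outside $U$. A covered reversal refactors a product of two arrays, and so preserves $\pi'$. Thus $\theta'^0$ converts into a parameter of $\mathcal G-v$ with the same $\pi'$ and the same arrays on $U$.

By $(*)$, after applying a gauge to $\theta'$, we have $\pi=\pi'$ and $\eta_S^0=\eta_S'^0$ for all $S$. The conclusion of Lemma 3 is gauge invariant, so Lemma 4 gives $r_S=r'_S$ and $\mathcal B_S=\mathcal B'_S$. The confounders of $v$ are therefore attached to the same families, with the same sizes.

It remains to exclude the case $S=F_u=F'_{u'}$ with $r=r_S\ge2$ and $u\ne u'$. In that case $u,u'\notin U$, since nodes of $U$ have the same family in both graphs. Writing $P_S$ for the marginal on $S$, we get

$$P_S\,\eta_S^j=P_{S\setminus\{u\}}\,\theta_u^j,\qquad P_S\,\eta_S'^1=P_{S\setminus\{u'\}}\,\theta_{u'}'^1.$$

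The array $\eta_S'^1$ is a nonzero element of $\mathcal B_S$. By (3), there are therefore functions $h_j$, not all zero, with

$$\sum_{x_{u'}}\sum_j h_j(x_{S\cap Z})\,P_{S\setminus\{u\}}\,\theta_u^j=0.\tag{7}$$

We show that, for generic $\theta$, this forces $h=0$. The table $P_{S\setminus\{u\}}$ does not depend on $\theta_u$, and generically it and its marginals are nowhere zero. So, on each slice of (7), it suffices to exhibit one $\theta_u$ for which the vectors involved are independent.

Put $I=S\setminus Z$, which is nonempty. Exchanging the two graphs if necessary, we are in one of two cases.

* *Case 1: $u'\in I$ and $|I|\ge2$.* For each value of $x_{S\cap Z}$, Equation (7) relates $r$ vectors of $\mathbb C^{\Omega_{I\setminus\{u'\}}}$. Choose $p\in I\setminus\{u'\}$, with $p=u$ if $u\in I$. Let $\theta_u$ depend only on $x_u$ and $x_p$. Since $d_p>r$, the $\theta_u^j$ can be taken independent as functions of $x_p$. The $r$ vectors are then independent.

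* *Case 2: $u'\in Z$, and either $u\in Z$ or $I=\{u\}$.* For each value of $x_{(S\cap Z)\setminus\{u'\}}$, Equation (7) relates $rd_{u'}$ vectors of $\mathbb C^{\Omega_I}$, indexed by $(j,x_{u'})$. If $u\in Z$, they are unconstrained. If $I=\{u\}$, only their coordinate sums are prescribed, and these are not all zero. The bow $u'\to v$ of $\mathcal G'$ has instrument set $I$, so $|\Omega_I|\ge rd_{u'}$ by (A2). The vectors can therefore be taken independent.

Hence $u=u'$. The two graphs have the same confounders and the same parents for all confounded nodes, so they are equivalent. ∎

### A.6 Consistency and necessity

**Proof of Theorem 1.** By (A1), there are finitely many admissible graphs. For almost all CPTs, $P$ is therefore positive and lies in no admissible variety $\mathcal V(\mathcal G)$ that fails to contain $\mathcal V(\mathcal G^*)$.

Let $\hat P$ be the empirical distribution. Up to a term that does not depend on $\mathcal G$,

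$$\mathrm{Score}(\mathcal G)=-N\min_{Q\in\mathcal M(\mathcal G)}\mathrm{KL}(\hat P\,\|\,Q)-\tfrac12\dim(\mathcal G)\log N.$$

If $P\in\mathcal M(\mathcal G)$, the first term is almost surely $O(\log\log N)$. This follows by taking $Q=P$, bounding KL by the $\chi^2$ divergence, and applying the law of the iterated logarithm.

If $P\notin\mathcal M(\mathcal G)$, compactness of the model and Pinsker's inequality make the first term eventually at most $-cN$, for some $c>0$.

So, for large $N$, every maximizer $\mathcal G$ satisfies $P\in\mathcal M(\mathcal G)$ and $\dim(\mathcal G)\le\dim(\mathcal G^*)$. The first property gives $\mathcal V(\mathcal G^*)\subseteq\mathcal V(\mathcal G)$. Both varieties are irreducible, so Proposition 3 makes them equal. Proposition 4 then makes the graphs equivalent. Conversely, equivalent graphs have equal scores. ∎

**Proof of Corollary 1.** Apply the estimates above to DAGs without confounders. The model of a complete DAG contains $P$, so $\mathcal H$ is eventually an I-map of $P$. For almost all CPTs, $\mathcal G^*$ is a perfect map [12]. By Proposition 1, $\mathcal G^*$ is then kept in Step 2, and Theorem 1 applies. ∎

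**Proof of Proposition 5.** For the first assertion, let $A$ copy $L$. Every joint distribution of $(A,B)$ is obtained in this way.

For the second, both varieties lie in the irreducible variety of tables of total mass one whose slices $A=a$ have rank at most two. A generic such table can be written

$$P(c,a,b)=m_a(c)\,s_a(b)+w_a(c)\,t_a(b).$$

Here $m_a=P(\cdot,a)$, and $w_a$ is any vector completing $m_a$ to a basis of the column space of the slice. Summing over $b$ shows that $s_a$ sums to one and $t_a$ to zero.

Choosing each $w_a$ with $\sum_cw_a(c)=0$ gives, after division by $P(a)$, a parameter satisfying (3) for the second graph.

If $d_C<2d_A$, the $2d_A$ vectors of generic bases $(m_a,w_a)$ satisfy a linear relation with no zero coefficient. So we can also choose the $w_a$ with $\sum_aw_a=0$. After division by $P(c)$, this gives a parameter for the first graph. Hence the two varieties coincide. ∎
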